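# How Long Can a Coalition Flood a Reputation System? Tight Bounds for Time-Windowed Ratings

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When reputation is computed from recent ratings only, a small coalition can outnumber the fair raters in a time window. Frequency filtering limits the coalition's average share, but lets it capture a constant fraction of all windows indefinitely. This paper determines how much better a system can do against a fixed set of unfair accounts.

The first result concerns large markets with a steady, known distribution of rating frequencies, over horizons subexponential in the number of ratings per window. A simple filter holds the unfair share to any level above the coalition's share of the population, except for a bounded total time. That time has an explicit formula, and no filter that uses only timestamps and retains enough ratings can shorten it.

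The second result allows arbitrary buyer activity and seller quality, with independent sub-Gaussian rating noise. Given a bound $b$ on the number of unfair accounts and a horizon of $T$ windows, an online, exponential-time mechanism gives all but $(1+\varepsilon)b$ fair buyers a total squared error of $O_\varepsilon(T+b)$, in units of the noise variance. The unfair raters may be a majority in every window. Neither the leading term $b$ nor the order $T+b$ can be improved.

## INTRODUCTION

Sellers change, so reputation must be computed from recent ratings. Dellarocas (2004) observed that this creates a weakness. Few fair buyers rate a given seller in any short window, whereas every member of a coalition can. He called the attack *flooding* and proposed *frequency filtering*, which ignores the most frequent raters. For uniformly distributed fair frequencies, he showed that a fraction $\delta$ of unfair raters then supplies at most a fraction $2\delta$ of the ratings in a typical window. Taking the median of the remaining ratings leaves a bias of order $\delta\sigma$, where $\sigma$ is the standard deviation of fair ratings.

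Later work gives stronger guarantees under conditions that exclude this attack. Kane, Diakonikolas, Xiao, and Liu (2024) track a changing mean online, but every source reports in every round and only a small fraction is corrupt. Hu and Reingold (2021) allow arbitrary missing entries, but work offline and need each coordinate to be observed more than twice as many times as there are corrupt sources. In our terms, each window must be too large to flood. Both papers offer efficient algorithms and sharper bounds within their own settings.

Other work gives the system additional resources. Steinhardt, Valiant, and Charikar (2016) tolerate an unfair majority by assigning items at random and using some trusted ratings. Resnick and Sami (2007), Yu, Shi, Kaminsky, Gibbons, and Xiao (2009), and Christiano (2014) limit the damage done by fake accounts using feedback on outcomes.

This paper treats the case in which the coalition chooses when to rate, may dominate individual windows, and is never checked against the truth. It first proves limits on what a defense can achieve. It then describes two mechanisms that attain them.

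- *Quarantine filtering* applies to large, steady markets with known activity statistics. It replaces the factor of two by any factor above one, window by window, outside an exceptional period of asymptotically optimal length.
- *Panel filtering* needs no model of buyer activity. It writes off about one fair buyer per unfair account. Once $T\ge b$, the total error for the others is within a constant factor of that of a system told who is fair.

To my knowledge, these are the first matching upper and lower bounds for online estimation under flooding. The paper closes with implications for marketplace design and some open questions.

## FLOODING IN TIME-WINDOWED REPUTATION SYSTEMS

The community consists of a set $H$ of $m$ fair buyers and a set $B$ of at most $b$ unfair accounts. Both sets are fixed in advance and hidden from the system. Time is divided into consecutive windows $t=1,\dots,T$, and each account has at most one rating per window. A window proceeds as follows.

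1. The seller's quality $\mu_t$ and the set $F_t\subseteq H$ of active fair buyers are determined. Both may depend on the past.
2. Each $i\in F_t$ submits $R_i(t)=\mu_t+\sigma\xi_i(t)$. Given everything so far, the $\xi_i(t)$ are independent and satisfy
$$E\,e^{\lambda\xi_i(t)}\le e^{\lambda^2/2}\quad\text{for all real }\lambda. \tag{1}$$
3. The coalition sees all of this, but not the future. Any of its accounts may then submit any ratings.
4. The system sees the set $W_t$ of accounts that rated, together with their ratings, and publishes an estimate $\hat R(t)$.

Condition (1) covers normal and bounded ratings. I assume that a valid $\sigma$ is known. On a bounded scale, half the range will do.

### Effects of Bursts on Frequency Filtering

Frequency filtering counts each buyer's ratings over the last $E$ windows. It sets a cutoff at an upper quantile of the nonzero counts and ignores the buyers above the cutoff. A coalition can respect this cutoff and still synchronize its ratings.

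**Proposition 1:** Suppose that each window has at most $k$ fair ratings and that the cutoff never falls below an integer $\ell\le E$. (This always holds for $\ell=1$.) Under frequency filtering followed by the median, $b$ accounts can dictate the estimate in
$$\min\{E,\ \ell\lfloor b/(k+1)\rfloor\}$$
out of every $E$ windows, indefinitely.

**Proof:** See Appendix.

For example, let 1,000 fair buyers take turns, ten to a window, and let $E=500$. The cutoff is five ratings, and 99 accounts control 9% of all windows. This is consistent with the $2\delta$ bound, which compares average volumes.

### Limits When Buyer Activity is Steady

**Definition:** In a *large steady market*, windows have width $w$. The fair buyers have independent frequencies $f_i$, drawn from a fixed distribution with $f>0$ and $Ef<\infty$. Given the frequencies and the past, buyer $i$ is active in each window with probability $p_i=1-e^{-f_iw}$, independently of the others. Account names are assigned at random. Limits are taken with
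$$m\to\infty,\qquad w\to0,\qquad \frac{b}{m+b}\to\delta\in(0,1),\qquad \ln(T+1)=o(mw).$$

A window thus holds about $k=mw\,Ef$ fair ratings, far fewer than the coalition could submit. The uniform and lognormal frequencies considered by Dellarocas are both allowed.

The expected fraction of fair buyers who rate at least once in a period of length $x$ is
$$G(x)=1-E\,e^{-fx}.$$
For $\delta<\theta<1$, define the *flooding time* $\tau(\theta)$ by
$$G(\tau(\theta))=\frac{\delta}{1-\delta}\cdot\frac{1-\theta}{\theta}. \tag{2}$$
When all frequencies equal one, $\tau(\theta)=\ln\frac{\theta(1-\delta)}{\theta-\delta}$. Figure 1 gives some values.

*Figure 1. Flooding Time for Equal Frequencies, in Units of the Mean Time Between One Buyer's Ratings*

| Unfair share of population | $\theta=20\%$ | $\theta=30\%$ | $\theta=50\%$ |
|---|---|---|---|
| 5% | 0.24 | 0.13 | 0.05 |
| 10% | 0.59 | 0.30 | 0.12 |
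| 15% | 1.22 | 0.53 | 0.19 |

A *timing filter* selects a subset of $W_t$ using only the record of who has rated when. It may be randomized and may know $m$, $b$, and the frequency distribution. Frequency filtering is an example.

**Proposition 2:** Consider a large steady market and a fixed $\tau>0$ with $Tw\ge\tau$.

(a) Let $\tau<\tau(\theta)$, and let $K/\ln(T+1)\to\infty$. There are an attack and a constant $\eta>0$ such that the following holds for every timing filter, with probability tending to one. In each of the first $\lfloor\tau/w\rfloor$ windows, either the filter retains fewer than $K$ ratings, or at least a fraction $\theta+\eta$ of those retained are unfair.

(b) Let $\delta<1/2$, $\tau<\tau(1/2)$, and $M>0$. With normal noise and quality $\pm M\sigma$ chosen by a coin toss, there is an attack under which every mechanism errs by at least $M\sigma$ with probability at least $1/2-o(1)$ in each of these windows.

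**Proof:** See Appendix.

### Limits When Buyer Activity is Arbitrary

Without a model of activity, the number of bad windows cannot be bounded. One fair buyer and one impostor might be the only raters forever. It is natural to count the buyers affected instead.

**Definition:** The *exposure* of a fair buyer is the squared error accumulated over the windows in which she transacts:
$$X_i=\frac1{\sigma^2}\sum_{t\le T:\ i\in F_t}\big(\hat R(t)-\mu_t\big)^2. \tag{3}$$

Total exposure weights each window by its fair volume. A system that knew $H$ and averaged the fair ratings would have expected total exposure at most $T$. A persistent bias of order $\delta\sigma$, with $k$ fair ratings per window, costs order $\delta^2kT$.

**Proposition 3:** Let $b,T\ge1$ and let the noise be normal. Consider any mechanism, even one that sees all $T$ windows before answering.

(a) For every $M$ there is a scenario in which, with probability at least $1/2$, $b$ fair buyers each have exposure at least $M^2T$.

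(b) There is a scenario in which, with probability at least $3/8$, the total exposure left after deleting any $2b$ fair buyers is at least $(T+b)/600$.

**Proof:** See Appendix.

A guarantee must therefore exclude at least $b$ fair buyers, and must allow total exposure of order $T+b$ for the rest.

## MECHANISMS THAT ATTAIN THE LIMITS

### Using Quarantine to Minimize Flooding Time

If the fair volume is predictable, a window of ordinary size cannot contain many unfair raters. Feige's (1999) lightest-bin protocol rests on the same observation. An oversized window must contain many, so excluding everyone in it costs the coalition disproportionately. This step resembles player elimination in secure computation (Hirt, Maurer, & Przydatek, 2000).

#### Description of Quarantine Filtering

Fix a target $\theta$. Start with an empty quarantine list and an alarm count $a=0$. In each window:

**Step 1:** Let $S$ be the set of raters in $W_t$ who are not in quarantine.

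**Step 2:** If $|S|\le mw\,G'(aw)/(1-\theta)$, retain $S$. Otherwise raise an alarm, quarantine all of $S$ permanently, and increase $a$ by one.

The filter needs $m$ and the frequency distribution. It needs neither $b$ nor any individual frequency.

#### Analysis of Quarantine Filtering

**Proposition 4:** In a large steady market with $\delta<\theta<1$, the following hold against every attack, with probability tending to one.

(a) The alarm windows have total duration at most $\tau(\theta)+o(1)$.

(b) In every other window, the filter retains at least $(1-o(1))\,mw\,G'(\tau(\theta))$ fair ratings, and the unfair share of the retained ratings is at most $\theta+o(1)$.

**Proof:** See Appendix.

By Proposition 2(a), the duration $\tau(\theta)$ is asymptotically optimal, including its constant. For $\theta=2\delta$, the right side of equation (2) is below $1/2$. So the total time for which a coalition can appreciably exceed a doubled share is less than the time it takes half of the fair buyers to rate once.

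The designer need not commit to one target. Run a separate copy of the filter for each of finitely many targets, and in each window use the smallest target that raises no alarm. The combined filter attains the optimal duration for all of these targets above $\delta$ at once.

### Using Panel Filtering When Activity is Arbitrary

Quarantine depends on predictable volume. It also leaves an unfair share near $\delta$, and hence the bias of the median. The next mechanism removes both limitations by using the values of the ratings.

Call any set of accounts a *panel*. The mechanism keeps a probability distribution over panels. In each window every panel proposes an estimate, and any two panels are compared on the ratings of their *common* members. A panel of fair buyers is therefore always judged on fair ratings, however heavily the window is flooded.

These comparisons alone would not stop the distribution from drifting toward panels that omit most fair buyers. To prevent this, each account has a finite credit, which it spends to support the panels that contain it.

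Several ingredients have precedents. Antisymmetric comparisons underlie $\rho$-estimation (Baraud, Birgé, & Sart, 2017). The update is an entropic form of the proximal point method (Rockafellar, 1976), and its analysis uses a PAC-Bayesian change of measure (Catoni, 2007). Per-rater budgets appear in Resnick and Sami (2007).

#### Description of Panel Filtering

Scale the ratings so that $\sigma=1$, and fix $0<\gamma<1/4$ and $c>0$. The initial distribution $\pi_0$ includes each account independently with probability $1-\gamma$. Each account starts with credit $c$. Empty windows are skipped.

**Step 1:** For a distribution $\pi$ of full support, let $r_i=\Pr_{u\sim\pi}[i\in u]$ be the *trust* in account $i$. Panel $u$ proposes
$$y(u)=\frac{\sum_{i\in u\cap W_t}r_iR_i(t)}{\sum_{i\in u\cap W_t}r_i},$$
or the plain mean of the window if $u\cap W_t$ is empty. Its score is
$$D(u)=\frac18\,E_{v\sim\pi}\sum_{i\in u\cap v\cap W_t}\Big[(R_i(t)-y(v))^2-(R_i(t)-y(u))^2\Big]. \tag{4}$$

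**Step 2:** Find a distribution $\pi$ and payments $s_i$, $i\in W_t$, such that
$$\pi(u)\ \propto\ \pi_{t-1}(u)\exp\Big(D(u)+\sum_{i\in u\cap W_t}s_i\Big), \tag{5}$$
where $D$ is computed from $\pi$ itself. Each $s_i$ must lie between zero and the remaining credit of $i$. It must be zero if $r_i>\frac12+\gamma$, and must be the whole remaining credit if $r_i<\frac12+\gamma$.

**Step 3:** Set $\pi_t=\pi$ and deduct the payments. Publish a median of $y(v)$ under $v\sim\pi_t$.

The Appendix shows that Step 2 always has a solution. Any measurable rule for choosing one may be used.

#### Analysis of Panel Filtering

**Proposition 5:** Let $0<\alpha<1$ and $L=b\ln(1/\gamma)+T/2+\ln(1/\alpha)$. Let $Z$ be the set of fair buyers with no credit left after window $T$.

(a) For every pattern of activity, quality, and attack, with probability at least $1-\alpha$, simultaneously for all $T$,
$$\frac{\gamma(1-\gamma)}{16}\sum_{i\in H\setminus Z}X_i+\Big(\frac12-2\gamma\Big)c\,|Z|\ \le\ \Big(\frac12+\gamma\Big)cb+L. \tag{6}$$

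(b) Given $b\ge1$, $T$, and $0<\varepsilon\le1$, choose $\gamma=\varepsilon/12$ and $c=L/(\gamma b)$. With probability at least $1-\alpha$,
$$|Z|\le(1+\varepsilon)b\qquad\text{and}\qquad\sum_{i\in H\setminus Z}X_i\le\frac{1728\,L}{\varepsilon^2}. \tag{7}$$

**Proof:** See Appendix.

For fixed $\varepsilon$ and $\alpha$, the exposure bound is $O(T+b)$, which matches Proposition 3(b). It does not depend on the number of fair buyers, the rating range, or the number of unfair ratings. Taking $\varepsilon<1/b$ gives $|Z|\le b$, at the price of a larger exposure bound. By Proposition 3(a), no finite bound is possible with only $b-1$ exclusions, at any confidence above $1/2$. *The number of fair buyers who must be written off is exactly the number of unfair accounts.*

In a steady market, this guarantee about buyers becomes a guarantee about time.

**Proposition 6:** Consider a large steady market with $\delta<1/2$. Fix $\alpha$, and fix $\varepsilon\in(0,1]$ small enough that $G(\tau_\varepsilon)=(1+2\varepsilon)\delta/(1-\delta)$ has a solution $\tau_\varepsilon$. Run panel filtering as in Proposition 5(b). With probability at least $1-\alpha-o(1)$, there is a set $A$ of windows of total duration at most $\tau_\varepsilon$ such that
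$$\frac1T\sum_{t\notin A}\big(\hat R(t)-\mu_t\big)^2\ \le\ C\,\frac{\sigma^2}{k}\Big(1+\frac bT\Big).$$
The constant $C$ depends only on $\varepsilon$, $\alpha$, $\delta$, and the frequency distribution.

**Proof:** See Appendix.

Once $T\ge b$, the error has the order of ordinary sampling noise, and the bias of order $\delta\sigma$ is gone. As $\varepsilon\to0$, the exceptional duration tends to $\tau(1/2)$, although the mechanism knows nothing about the frequencies. Proposition 2(b) forces arbitrarily large errors for an expected duration approaching $\tau(1/2)/2$, so this duration is optimal to within a factor of two.

### Issues of Authentication and Reputation Variance

Dellarocas left open how to resist flooding when accounts are not authenticated. Proposition 3(a) shows that no protection is possible if accounts are unlimited. One can, however, bound the damage per account without knowing their number. For any cap $\Lambda>0$, take $\gamma=1/8$ and $c=7\Lambda/256$. Both coefficients on the left of (6) are then multiples of $7/1024$, and dividing by that number gives
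$$\sum_{i\in H}\min(X_i,\Lambda)\le2.5\,\Lambda b+147L.$$
Each further account adds a constant to this bound, however often it rates. The mechanism needs no advance list of accounts, because an account that has never rated remains independent of all others under $\pi_t$.

He also asked for robust estimates of reputation variance. Suppose that ratings lie in $[0,1]$ and that the fair ratings within each window are identically distributed. Their squares satisfy (1) with $\sigma=1/2$. Run a second copy of the mechanism on the squares, and subtract $\hat R(t)^2$ from its output. If the two copies err by $e_1$ and $e_2$, the variance estimate errs by at most $2|e_1|+|e_2|$. With probability at least $1-2\alpha$, its total exposure is therefore $O(L/\varepsilon^2)$ outside at most $2(1+\varepsilon)b$ fair buyers.

## CONCLUSIONS AND MANAGERIAL IMPLICATIONS

Under frequency filtering, a coalition's power to capture windows renews itself indefinitely. In the models studied here that power can be made finite, and this paper has measured it. Figure 2 summarizes the two mechanisms.

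*Figure 2. Summary of the Proposed Mechanisms*

| Technique | Effect | Matching limit | Prerequisites |
|---|---|---|---|
| Quarantine filtering | Unfair share at most $\theta+o(1)$ outside total time $\tau(\theta)+o(1)$ | Proposition 2(a) | Large steady market; known number of fair buyers and frequency distribution |
| Panel filtering | Total exposure $O_\varepsilon(T+b)$ outside $(1+\varepsilon)b$ fair buyers | Proposition 3 | Sub-Gaussian noise; bounds on $\sigma$, $b$, and $T$; exponential computation |

The results suggest three guidelines for marketplace operators:

- Discard old ratings when estimating quality, but keep the evidence they give about raters.
- Monitor which accounts rate together. Individual frequencies do not reveal synchronized bursts.
- Make accounts costly. In the worst case, each unfair account costs one fair buyer her protection.

Several questions remain. Panel filtering shows what is possible, but it takes exponential time and its constants are large. I do not know whether a polynomial-time mechanism can match it, or whether the factor $\varepsilon^{-2}$ is needed. The flooding time is exact only in the limit of many ratings per window. Its counterparts for very small windows, and for populations with turnover, are open.

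## APPENDIX

Throughout, $\sigma=1$ and $\beta=\delta/(1-\delta)$, so that $b/m\to\beta$ in a large steady market. The function $G$ increases continuously from 0 toward 1. Its derivative $G'(x)=E[fe^{-fx}]$ is positive, continuous, and decreasing.

### Proof of Proposition 1

Divide the coalition into $\lfloor b/(k+1)\rfloor$ squads of size $k+1$. Give each squad $\ell$ residues modulo $E$, distinct across squads, until squads or residues run out. In the windows with its residues, a squad submits $k+1$ copies of the desired value.

No member has more than $\ell$ ratings in any $E$ consecutive windows, so none is filtered. The squad is a strict majority in each of its windows, and so it fixes the median. QED

### Proof of Proposition 2

(a) Choose $\theta'\in(\theta,1)$ with $\tau<\tau(\theta')$. Put $m'=\lceil m\theta'/(1-\theta')\rceil$ and $N=\lfloor\tau/w\rfloor$.

For $N$ windows, the coalition simulates $m'$ imaginary buyers whose frequencies and activity follow the fair model. It gives an imaginary buyer an unused account when she first rates. The number of accounts required is binomial with parameters $m'$ and $G(Nw)$. Divided by $m$, it converges in probability to
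$$\frac{\theta'}{1-\theta'}\,G(\tau)<\beta.$$
The accounts therefore suffice with probability tending to one. If they run out, the attack stops.

Compare this with an ideal experiment. Generate $m+m'$ independent activity records over the $N$ windows. Give distinct random names to the buyers who appear, using extra names only if more than $m+b$ appear. Independently, mark a uniformly random set of $m'$ records as imaginary. The two experiments can be coupled to agree whenever the accounts suffice.

In the ideal experiment, the filter's selections are independent of the marking. Put $\eta=(\theta'-\theta)/2$. By Hoeffding's (1963) inequality for sampling without replacement, a selected set of size at least $K$ has imaginary share below $\theta'-\eta=\theta+\eta$ with probability at most $e^{-2\eta^2K}$. A union bound over the $N\le T$ windows proves (a).

(b) Use the same attack with $m'=m$. The accounts suffice with probability tending to one, since $G(\tau)<\beta$. Let the quality be a constant $\mu=\pm M$, and let the imaginary buyers draw their ratings from $N(-\mu,1)$.

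In the ideal experiment, the observations have the same law for both signs. Every estimate is at distance at least $M$ from one of the two values, so it errs by at least $M$ with probability at least $1/2$. QED

### Proof of Proposition 3

(a) Two groups of $b$ accounts rate in every window, one from $N(M,1)$ and the other from $N(-M,1)$. Either group may be the fair one, and the observations have the same law in both cases. For any estimates,
$$\sum_t(\hat R(t)-M)^2+\sum_t(\hat R(t)+M)^2\ge2M^2T.$$
One of the two sums is therefore at least $M^2T$ with probability at least $1/2$. Declare the corresponding group fair.

(b) I give two constructions, one for each term.

*The term $T$.* Let $4b$ fair buyers rate in every window, with no unfair ratings. Draw the $\mu_t$ independently from a normal law with mean 0 and variance $1/(4b)$. Given all ratings, they are independent normals with variance $1/(8b)$.

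Among balls of a given radius, a spherical normal law gives most mass to the one centered at its mean (Anderson, 1955). The median of $\chi^2_T$ exceeds $T-2/3\ge T/3$ (Chen & Rubin, 1986). Hence
$$\sum_t(\hat R(t)-\mu_t)^2\ge\frac{T}{24b}$$
with probability at least $1/2$. By averaging, the same holds for some fixed quality sequence. Any $2b$ remaining buyers then have total exposure at least $T/12$.

*The term $b$.* This uses the two-point construction of Huber (1964). Let $5b$ accounts rate in a single window, each being unfair independently with probability $d=1/40$. Put
$$a=\Phi^{-1}\Big(\frac1{2(1-d)}\Big).$$
Since $1/78=\Phi(a)-1/2\le a/\sqrt{2\pi}$, we have $a\ge1/32$.

Let $\varphi_\mu$ be the $N(\mu,1)$ density. The function $h=(1-d)\max(\varphi_a,\varphi_{-a})$ integrates to $(1-d)\,2\Phi(a)=1$. Choose $\mu=\pm a$ by a coin toss, and draw the unfair ratings from the density $(h-(1-d)\varphi_\mu)/d$. The observations are independent draws from $h$ under either sign. The error is therefore at least $a$ with probability at least $1/2$.

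By Markov's inequality, more than $b$ accounts are unfair with probability at most $1/8$. So for some fixed sign and some fixed unfair set of size at most $b$, the error is at least $a$ with probability at least $3/8$. At least $2b$ fair buyers remain after the deletion, and their total exposure is at least $2ba^2\ge b/512$.

Finally, $\max(T/12,\,b/512)\ge(T+b)/600$. QED

### A Lemma on Steady Markets

For a set $A$ of windows, write $F(A)=\bigcup_{t\in A}F_t$.

**Lemma:** Fix $\tau^*>0$. With probability tending to one, uniformly over all $A\subseteq\{1,\dots,T\}$ with $|A|w\le\tau^*$,
$$\frac{|F(A)|}{m}=G(|A|w)+o(1),\qquad\frac1{mw}\sum_{i\in H\setminus F(A)}p_i=G'(|A|w)+o(1).$$

**Proof:** Fix $A$, put $x=|A|w$, and let $J_i$ indicate that $i\notin F(A)$. The pairs $(f_i,J_i)$ are independent and identically distributed, with $E[J_i\mid f_i]=e^{-f_ix}$.

Fix $M\ge1$ and $\eta>0$. By Hoeffding's inequality, the averages of $J_i$ and of $\min(f_i,M)J_i$ are both within $\eta$ of their means, except with probability $4e^{-2\eta^2m/M^2}$. There are at most $(T+1)^{\tau^*/w}=e^{o(m)}$ sets $A$, so this holds for all of them at once with probability tending to one. This proves the first formula.

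For the second, the mean of $\min(f_i,M)J_i$ is within $E(f-M)_+$ of $G'(x)$. Replacing $\min(f_i,M)$ by $p_i/w$ changes the average by at most
$$\frac1m\sum_i\big|p_i/w-\min(f_i,M)\big|.$$
This quantity does not depend on $A$. Since $p_i/w\le f_i$ and $p_i/w\to f_i$, its expectation tends to $E(f-M)_+$. Apply Markov's inequality and let $M\to\infty$. QED

### Proof of Proposition 4

Put $\tau^*=\tau(\theta)+1$. Let $A_t$ be the set of alarm windows before $t$, and let $a_t=|A_t|$. The fair buyers in quarantine at time $t$ are exactly those in $F(A_t)$.

Given the frequencies and the past, the number $Y_t$ of fair members of $S$ is a sum of independent indicators, with mean
$$\lambda_t=\sum_{i\in H\setminus F(A_t)}p_i.$$
For fixed $\eta\in(0,1)$, the Chernoff bound gives
$$\Pr\Big[\,|Y_t-\lambda_t|>\eta\lambda_t\ \text{ and }\ \lambda_t\ge\tfrac12mw\,G'(\tau^*)\Big]\le2e^{-\eta^2mwG'(\tau^*)/6}.$$
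The sum of these probabilities over $t\le T$ tends to zero. Together with the Lemma, this shows that with probability tending to one,
$$Y_t=(1+o(1))\,mw\,G'(a_tw)\quad\text{uniformly over all $t$ with }a_tw\le\tau^*. \tag{8}$$

Assume (8). An alarm raised at count $a$, with $aw\le\tau^*$, quarantines at least
$$\Big(\frac{\theta}{1-\theta}-o(1)\Big)mw\,G'(aw)$$
new unfair accounts. Let $N$ be the smaller of $\lfloor\tau^*/w\rfloor$ and the total number of alarms. Since $G'$ decreases, $\sum_{a<N}wG'(aw)\ge G(Nw)$. Therefore
$$b\ge\Big(\frac{\theta}{1-\theta}-o(1)\Big)m\,G(Nw).$$
By equation (2), $Nw\le\tau(\theta)+o(1)$. This is eventually less than $\tau^*-w$, so $N$ is the total number of alarms. Part (a) follows.

Consequently (8) applies to every window, with $a_tw\le\tau(\theta)+o(1)$. This gives the stated number of fair ratings. In a window without an alarm, the test in Step 2 gives $Y_t/|S|\ge(1-o(1))(1-\theta)$, which completes (b). QED

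### Proof of Proposition 5

*Existence of the update.* Suppose inductively that $\pi_{t-1}$ has full support, and let $c_i$ be the remaining credits. All proposals lie between the smallest and largest rating in the window. The exponent in (5) is therefore bounded in absolute value by a number $M$ that does not depend on $\pi$ or $s$.

Consider the compact convex set of pairs $(\pi,s)$ in which $\pi$ is a distribution with $\pi\ge e^{-2M}\pi_{t-1}$ and $0\le s_i\le c_i$. Map $\pi$ to the normalized right side of (5). Map $s_i$ to the point of $[0,c_i]$ nearest to $s_i+\frac12+\gamma-r_i$. This map is continuous and sends the set into itself, so Brouwer's theorem gives a fixed point. A fixed point satisfies all conditions of Step 2 and has full support. Taking the lexicographically smallest fixed point is a measurable rule.

*An identity for one window.* Write $\pi=\pi_t$, put $s_i=0$ for $i\notin W_t$, and let
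$$\kappa=\mathrm{KL}(\pi\,\|\,\pi_{t-1})=E_{u\sim\pi}\ln\frac{\pi(u)}{\pi_{t-1}(u)}.$$
The sum in (4) changes sign when $u$ and $v$ are exchanged, so $E_{u\sim\pi}D(u)=0$. Take logarithms in (5) and average under $\pi$ to identify the normalizing constant. The result is
$$\ln\frac{\pi(u)}{\pi_{t-1}(u)}=D(u)+\sum_is_i\big(\mathbf 1[i\in u]-r_i\big)+\kappa. \tag{9}$$

Let $Q$ be $\pi_0$ conditioned on $u\subseteq H$. It includes each fair buyer with probability $1-\gamma$ and includes no unfair account. I will average (9) under $Q$ and bound each term from below.

*The score of a fair panel.* For $u\subseteq H$ and any panel $v$, put
$$n_{uv}=|u\cap v\cap F_t|,\qquad S_{uv}=\sum_{i\in u\cap v\cap F_t}\xi_i(t),\qquad\Delta_v=y(v)-\mu_t.$$
Read $S_{uv}^2/n_{uv}$ as zero when $n_{uv}=0$.

The proposal $y(u)$ minimizes, over all real $y$,
$$\sum_{i\in u\cap W_t}r_i(R_i(t)-y)^2=E_{v\sim\pi}\sum_{i\in u\cap v\cap W_t}(R_i(t)-y)^2.$$
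Replacing $y(u)$ by $\mu_t$ in (4) can therefore only lower the score. Since $u\cap W_t=u\cap F_t$,
$$D(u)\ \ge\ \frac18E_{v\sim\pi}\big[n_{uv}\Delta_v^2-2\Delta_vS_{uv}\big]\ \ge\ E_{v\sim\pi}\Big[\frac{n_{uv}\Delta_v^2}{16}-\frac{S_{uv}^2}{4n_{uv}}\Big].$$
The second step uses $2\Delta S\le n\Delta^2/2+2S^2/n$. Define $V(v)=E_{u\sim Q}[S_{uv}^2/(4n_{uv})]$. Averaging over $u$ gives
$$E_{u\sim Q}D(u)\ \ge\ \frac{1-\gamma}{16}\sum_{i\in F_t}E_{v\sim\pi}\big[\mathbf 1[i\in v]\,\Delta_v^2\big]-E_{v\sim\pi}V(v). \tag{10}$$

*The median.* Let $F_t^+$ be the set of buyers in $F_t$ who still have credit after window $t$. By Step 2, each of them has $r_i\ge\frac12+\gamma$.

Because $\hat R(t)$ is a median of the proposals, the event $|\Delta_v|\ge|\hat R(t)-\mu_t|$ has $\pi$-probability at least $\frac12$. For $i\in F_t^+$, its intersection with the event $i\in v$ has probability at least $\gamma$. Hence
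$$\sum_{i\in F_t}E_{v\sim\pi}\big[\mathbf 1[i\in v]\,\Delta_v^2\big]\ \ge\ \gamma\,|F_t^+|\,\big(\hat R(t)-\mu_t\big)^2. \tag{11}$$

*The payments.* If $s_i>0$, then $r_i\le\frac12+\gamma$. Thus
$$E_{u\sim Q}\sum_is_i\big(\mathbf 1[i\in u]-r_i\big)\ \ge\ \Big(\frac12-2\gamma\Big)\sum_{i\in H}s_i-\Big(\frac12+\gamma\Big)\sum_{i\in B}s_i. \tag{12}$$

*The noise.* The distribution $\pi$ depends on the current noise and on the coalition's response to it. The term $\kappa$ in (9) pays for this dependence. Put $e_t=E_{v\sim\pi_{t-1}}e^{V(v)}$. By Jensen's inequality,
$$E_{v\sim\pi}V(v)-\kappa=E_{v\sim\pi}\ln\frac{e^{V(v)}\,\pi_{t-1}(v)}{\pi(v)}\le\ln e_t. \tag{13}$$

The variable $e_t$ does not involve the unfair ratings of window $t$. Condition on everything that precedes the fair ratings of that window, which fixes $\pi_{t-1}$ and $F_t$. Let $g$ be an independent standard normal variable. For fixed $u,v$ with $n_{uv}>0$, condition (1) gives
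$$E\exp\frac{S_{uv}^2}{4n_{uv}}=E\exp\frac{gS_{uv}}{\sqrt{2n_{uv}}}\le E\,e^{g^2/4}=\sqrt2.$$
The bound is trivial when $n_{uv}=0$. Jensen's inequality in $u$ now shows that $e_t$ has conditional expectation at most $\sqrt2$.

Set $e_t=1$ in empty windows. Then $\prod_{t\le T}(e_t/\sqrt2)$ is a nonnegative supermartingale that starts at one. By Ville's maximal inequality, it ever exceeds $1/\alpha$ with probability at most $\alpha$. Outside that event,
$$\sum_{t\le T}\ln e_t\le\frac T2+\ln\frac1\alpha\quad\text{for all }T. \tag{14}$$

*Summing over windows.* Combining (9) through (13),
$$E_{u\sim Q}\ln\frac{\pi_t(u)}{\pi_{t-1}(u)}+\ln e_t\ \ge\ \frac{\gamma(1-\gamma)}{16}|F_t^+|\big(\hat R(t)-\mu_t\big)^2+\Big(\frac12-2\gamma\Big)\sum_{i\in H}s_i-\Big(\frac12+\gamma\Big)\sum_{i\in B}s_i.$$
Sum over $t\le T$. The first term telescopes to
$$\mathrm{KL}(Q\,\|\,\pi_0)-\mathrm{KL}(Q\,\|\,\pi_T)\le\mathrm{KL}(Q\,\|\,\pi_0)=|B|\ln(1/\gamma).$$
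With (14), the left side sums to at most $L$.

On the right, a fair buyer outside $Z$ belongs to $F_t^+$ whenever she rates. Each buyer in $Z$ has paid $c$ in total, and the coalition has paid at most $cb$. This proves (6).

*Part (b).* With $c=L/(\gamma b)$, the right side of (6) equals $(\frac12+2\gamma)cb$. Both terms on the left are nonnegative, so each is at most this amount. For $\gamma=\varepsilon/12\le1/12$,
$$|Z|\le\frac{1+4\gamma}{1-4\gamma}\,b\le(1+\varepsilon)b,\qquad\sum_{i\in H\setminus Z}X_i\le\frac{16(\frac12+2\gamma)}{1-\gamma}\cdot\frac{L}{\gamma^2}\le\frac{1728\,L}{\varepsilon^2}.$$
QED

### Proof of Proposition 6

Assume (7) and the conclusion of the Lemma with $\tau^*=\tau_\varepsilon+1$. Put $h=\varepsilon bw/(2\tau_\varepsilon)$, and let $A$ be the set of windows with $|F_t\setminus Z|<h$.

Suppose that $A$ contains a set $A'$ of $N=\lceil\tau_\varepsilon/w\rceil$ windows. The Lemma gives $|F(A')|=(1+2\varepsilon)b+o(m)$. On the other hand,
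$$|F(A')|\le|Z|+Nh\le\big(1+\tfrac32\varepsilon\big)b+o(m).$$
This is a contradiction for large $m$. Hence $|A|w\le\tau_\varepsilon$.

Every other window has at least $h$ fair raters outside $Z$, so
$$h\sum_{t\notin A}\big(\hat R(t)-\mu_t\big)^2\le\sum_{i\in H\setminus Z}X_i\le\frac{1728\,L}{\varepsilon^2}.$$
Finally, $h/k\to\varepsilon\beta/(2\tau_\varepsilon Ef)>0$ and $L=O(T+b)$. Dividing by $hT$ gives the claim. QED
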